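# Most Influential Subset Selection for Every Budget: Pitfalls, an Approximation Scheme, and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

How close can an efficient algorithm get to the most influential set of $k$ training samples? Hu, Hu, Zhao and Ma (2024) proved that the adaptive greedy algorithm finds this set when $k=2$, in a linear model with two outliers, and left larger $k$ open. We first show that their theorem is false for every $k\ge3$, and that exact selection is NP-hard under its hypotheses. We then give an *anchored* greedy algorithm with a guarantee for every budget, dimension, label vector and test point. In time $n^{O(\ell)}$, on well-conditioned data, its error is an $O(1/\ell)$ fraction of the worst-case size of the interactions among the removed samples. The guarantee is multiplicative in the two-outlier model, and it extends to smooth strongly convex objectives such as regularized logistic regression. Finally, we prove under Gap-ETH that the exponent $\Theta(\ell)$ is necessary for least squares. This determines the trade-off between accuracy and computation whose existence Hu et al. conjectured.

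## 1 Introduction

A fitted model deserves little trust if a few training samples can overturn its predictions. Most Influential Subset Selection (MISS) asks for the $k$ samples whose removal increases a quantity of interest the most.

The difficulty is that samples interact. Hu et al. (2024) showed that ranking samples once can fail even in linear regression. Their main positive theorem says that refitting after each removal repairs one such failure. It requires $k=2$, noiseless labels on all but two samples, a special test point, and a correct first choice. Later work makes this greedy algorithm faster (Weiner et al., 2026) and solves the univariate problem exactly (Konrad and Kuschnig, 2026). We know of no earlier algorithm for MISS that has tunable worst-case accuracy and is polynomial in both the budget and the dimension.

**Contributions.**

- We show that the theorem of Hu et al. cannot be extended as it stands. Adaptive greedy fails from $k=3$ on, and exact selection is NP-hard (Section 3).
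- We give an approximation scheme for least squares that needs none of the four requirements above (Theorem 4.3, our main result). In the model of Hu et al., it is a multiplicative scheme for all $k$ (Corollary 4.4).
- For smooth strongly convex objectives, we reduce the $O((k/n)^2)$ error of influence-based selection to $O((k/n)^2/\ell)$, in any dimension (Theorem 4.5).
- We prove a matching lower bound on the running time for least squares (Section 5).

## 2 Preliminaries

### 2.1 Problem statement

Let $\hat\theta$ be the fit on all $n$ samples, and let $\hat\theta_{-S}$ be the fit without $S\subset[n]$. For a target function $\phi$, the *actual effect* of $S$ is $A_{-S}=\phi(\hat\theta_{-S})-\phi(\hat\theta)$. The $k$-MISS problem is to maximize $A_{-S}$ over $|S|\le k$. We write $\mathrm{OPT}$ for the maximum.

**Setup and notation.** Except in Theorem 4.5, we use ordinary least squares with $\phi(\theta)=x_{\rm test}^\top\theta$. As in Hu et al., every row $x_i\in\mathbb R^d$ of $X$ has first coordinate 1. Put
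$$N=X^\top X,\qquad H=XN^{-1}X^\top,\qquad r=X\hat\theta-y,\qquad a=XN^{-1}x_{\rm test}.$$
Because of the intercept, the leverage scores satisfy $h_{ii}\ge1/n$. Let $H_S$ be the principal submatrix of $H$ on $S$, and let $N_{-S}=\sum_{i\notin S}x_ix_i^\top$. Norms are Euclidean or spectral. The Woodbury identity gives (Hu et al., Proposition 3.2)
$$A_{-S}=a_S^\top(I-H_S)^{-1}r_S.\tag{1}$$

Fix $\kappa\ge1$ such that $N_{-S}\succeq N/\kappa$ for all $|S|\le k$. Equivalently, $\|H_S\|\le1-1/\kappa$. Such a $\kappa$ exists exactly when all the refits are unique, that is, when the problem is well posed. Let $\tau$ be the sum of the $k$ largest leverage scores. If $\tau\le1/2$, we may take $\kappa=2$.

The *interaction scale* of a set $T$ is
$$E(T)=\operatorname{tr}(H_T)\,\|a_T\|\,\|r_T\|.$$
By (1), the additive influence estimate satisfies
$$\Big|A_{-T}-\sum_{i\in T}a_ir_i\Big|\le\kappa\|H_T\|\|a_T\|\|r_T\|\le\kappa E(T).\tag{2}$$
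The left side is at least $E(T)$ when $T$ consists of identical samples.

### 2.2 The adaptive greedy algorithm

The adaptive greedy algorithm (Kuschnig et al., 2021) repeatedly adds the sample that increases the actual effect the most. It stops when the budget is spent or no sample helps. Hu et al. analyze it in the *two-outlier model*
$$y=X\theta^*-e,\qquad e=(\varepsilon,0,\dots,0,p\varepsilon)^\top,\qquad x_{\rm test}=\frac{x_1+px_n}{p+1},\tag{3}$$
where $\varepsilon>0$ and $N_{-\{1,n\}}$ is invertible.

**Definition 2.1.** An instance of $k$-MISS in model (3) is a *cancellation instance* if $A_{-\{1\}},A_{-\{n\}}>0$, if $A_{-\{1,n\}}<A_{-\{n\}}$, and if every optimal set contains $n$.

Theorem 4.2 of Hu et al. states that adaptive greedy solves cancellation instances with $k=2$.

## 3 Pitfalls of adaptivity beyond two samples

Known failures of adaptive greedy include a wrong first choice (Hu et al., Section 6; Konrad and Kuschnig, 2026). We show that it also fails after a correct first choice. Trying all small starting sets does not rescue it either.

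**Theorem 3.1.** *The following hold with $d=4$ and $\tau\le1/2$.*

*(a) For every $k\ge3$, there is a cancellation instance that adaptive greedy does not solve.*

*(b) For all $k\ge2$ and $\ell\ge0$, there are an instance and a $k$-set $T$ with $A_{-T}\ge E(T)/14>0$ such that adaptive greedy, started from any set of at most $\ell$ samples, achieves an effect of at most $\frac{8\ell+2}{k}A_{-T}$.*

The instances contain two groups that are influential only when removed together. Weak decoys keep the algorithm away from both groups. The same construction can encode satisfiability.

**Theorem 3.2.** *With $k$ and $d$ part of the input, $k$-MISS is NP-hard on cancellation instances with $\tau\le1/2$.*

Both proofs are in Appendix A.

> **Takeaway:** A guarantee for all $k$ must allow some error. Making that error small relative to the interactions requires a different algorithm.

## 4 Promises of the anchored greedy algorithm

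The interactions in (1) pass through two vectors: the change in the fitted parameter, and its counterpart for the test point. We guess both approximately and call the guesses *anchors*. Given the anchors, the actual effect has a concave quadratic lower bound, on which greedy exchanges work well.

### 4.1 Anchors and exchanges

Let $z_i=N^{-1/2}x_i$, so that $h_{ij}=z_i^\top z_j$. Let $Z_S$ have rows $z_i^\top$ for $i\in S$, and put $P_S=I-Z_S^\top Z_S$. For $|S|\le k$, we have $\|Z_S\|\le1$ and $I/\kappa\preceq P_S\preceq I$.

For scales $\alpha,\beta>0$, put $\bar a=a/\alpha$, $\bar r=r/\beta$ and $\bar A=A/(\alpha\beta)$. For anchors $u,w\in\mathbb R^d$, put $\hat a_i=\bar a_i+z_i^\top u$ and $\hat r_i=\bar r_i+z_i^\top w$. Define
$$R(S)=\Big\|u-\sum_{i\in S}\hat a_iz_i\Big\|^2+\Big\|w-\sum_{i\in S}\hat r_iz_i\Big\|^2,\qquad
\Psi(S)=\sum_{i\in S}\hat a_i\hat r_i-u^\top w-\frac\kappa2R(S).\tag{4}$$

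**Proposition 4.1.** *For all anchors and all $|S|\le k$, we have $\bar A_{-S}-\kappa R(S)\le\Psi(S)\le\bar A_{-S}$.*

With $\psi_0=\sqrt{\kappa/2}\,(u,w)$ and $\psi_i=\sqrt{\kappa/2}\,(\hat a_iz_i,\hat r_iz_i)$, the function in (4) has the form
$$\Psi(S)=\sigma_0+\sum_{i\in S}\sigma_i-\Big\|\psi_0-\sum_{i\in S}\psi_i\Big\|^2\tag{5}$$
for some real numbers $\sigma_i$.

For any function of this form, the procedure $\mathrm{Exchange}(\Psi,J,s)$ starts from $S=J$ and takes $s$ steps. Each step considers all sets $S'\supseteq J$ of size at most $k$ that arise from $S$ by adding at most one sample and dropping at most one. It moves to the one that maximizes
$$\Phi(S')=\Psi(S')-2\sum_{i\in S'\setminus J}\|\psi_i\|^2 .$$

**Proposition 4.2.** *For every $T\supseteq J$ with $|T|\le k$, some set $S$ visited by $\mathrm{Exchange}(\Psi,J,s)$ satisfies*
$$\Psi(S)\ge\Psi(T)-4\sum_{i\in T\setminus J}\|\psi_i\|^2-\frac ks\big(\Psi(T)-\Psi(J)\big)_+ .$$

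The two propositions are proved in Appendices B.1 and B.2.

### 4.2 A guarantee for every budget

The **anchored greedy algorithm** takes $\kappa$ and an integer $1\le\ell\le k$. It tries every combination of the following choices.

1. *Scales:* nonzero numbers $\alpha\in\{\sqrt j\,|a_i|\}$, $\beta\in\{\sqrt j\,|r_i|\}$ and $\lambda\in\{jh_{ii}\}$, where each set ranges over $i\in[n]$ and $j\in[k]$.
2. *Anchors:* vectors $u$ and $w$, each equal to $\kappa\sqrt\lambda$ times an average of $\ell$ elements of $\{0\}\cup\{\pm z_i/\|z_i\|:i\in[n]\}$, with repetitions allowed.
3. *Seed:* a set $J$ of at most $\ell$ samples.

For each combination, it runs $\mathrm{Exchange}(\Psi,J,18k\ell n)$, and it also runs adaptive greedy from $J$. It returns the visited set $\hat S$ with the largest actual effect. This takes $(2n+1)^{3\ell}\operatorname{poly}(n)$ arithmetic operations.

**Theorem 4.3.** *For every design, label vector, test point and budget $k$, the anchored greedy algorithm returns a set $\hat S$ of size at most $k$ such that*
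$$A_{-\hat S}\ \ge\ A_{-T}-\frac{36\kappa^3}{\ell}\,E(T)\qquad\text{for all }|T|\le k .$$
*It is never worse than adaptive greedy, and it is exactly optimal when $k\le\ell+1$.*

*Proof.* For the last sentence, use the empty seed and a seed that omits one element of an optimal set.

Now fix $T$. The empty set is visited, and $A_{-T}\le\kappa\|a_T\|\|r_T\|$. We may therefore assume that $a_T,r_T\ne0$ and $\operatorname{tr}(H_T)/\ell\le1/32$.

**Step 1: the scales.** A positive sum of at most $k$ nonnegative numbers can be rounded up to $j$ times its largest term, for some $j\in[k]$, while growing by a factor of at most 2. Hence some choice of scales satisfies
$$\frac{\alpha^2}{\|a_T\|^2},\ \frac{\beta^2}{\|r_T\|^2},\ \frac{\lambda}{\operatorname{tr}(H_T)}\in[1,2].$$
Put $\delta=\lambda/\ell$, so that $1/(\ell n)\le\delta\le1/16$. Since $\alpha\beta\lambda\le4E(T)$, it suffices to find a visited set $S$ with $\bar A_{-S}\ge\bar A_{-T}-9\kappa^3\delta$.

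**Step 2: the anchors.** Let $b=(I-H_T)^{-1}\bar a_T$ and $u_T=Z_T^\top b$. Then $\|b\|\le\kappa$, and Cauchy–Schwarz gives $\sum_{i\in T}|b_i|\|z_i\|\le\kappa\sqrt\lambda$.

We apply Maurey's sampling argument. Let $Y$ equal $\operatorname{sgn}(b_i)z_i/\|z_i\|$ with probability $|b_i|\|z_i\|/(\kappa\sqrt\lambda)$ for each $i\in T$, and let $Y=0$ otherwise. An average of $\ell$ independent copies of $\kappa\sqrt\lambda\,Y$ has mean $u_T$ and mean squared error at most $\kappa^2\delta$. So some enumerated anchor satisfies $\|u-u_T\|\le\kappa\sqrt\delta\le\kappa/4$.

Since $P_Tu_T=Z_T^\top\bar a_T$ and $\bar a_T+Z_Tu_T=b$, we have
$$u-Z_T^\top\hat a_T=P_T(u-u_T),\qquad \hat a_T=b+Z_T(u-u_T).$$
Choose $w$ in the same way, using $\bar r$ in place of $\bar a$. Then
$$R(T)\le2\kappa^2\delta,\qquad \|u\|,\ \|w\|,\ \|\hat a_T\|,\ \|\hat r_T\|\le5\kappa/4.$$

**Step 3: the seed.** Let $J$ consist of the $\min(\ell,|T|)$ samples of $T$ with the highest leverage. Then $h_{ii}\le\delta$ on $T\setminus J$, so
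$$4\sum_{i\in T\setminus J}\|\psi_i\|^2=2\kappa\sum_{i\in T\setminus J}h_{ii}(\hat a_i^2+\hat r_i^2)\le\frac{25}4\kappa^3\delta .$$
Next, $u-Z_J^\top\hat a_J=P_Ju-Z_J^\top\bar a_J$ has norm at most $9\kappa/4$, and the same holds for $w$. Since $|\bar A_{-T}|,|\bar A_{-J}|\le\kappa$, Proposition 4.1 gives
$$\Psi(T)-\Psi(J)\le2\kappa+\kappa R(J)\le13\kappa^3.$$

**Step 4: the exchanges.** For $s=18k\ell n$, we have $k/s\le\delta/18$. By Propositions 4.1 and 4.2, some visited set satisfies
$$\bar A_{-S}\ge\Psi(S)\ge\bar A_{-T}-\Big(2+\frac{25}4+\frac{13}{18}\Big)\kappa^3\delta\ge\bar A_{-T}-9\kappa^3\delta.\qquad\square$$

The theorem also handles the *amplification* phenomenon, which Hu et al. note defeats adaptive greedy. If $T$ consists of identical samples and $A_{-T}>0$, then $E(T)=\operatorname{tr}(H_T)(1-\operatorname{tr}H_T)A_{-T}\le A_{-T}/4$. The algorithm therefore attains at least $(1-9\kappa^3/\ell)A_{-T}$.

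In the two-outlier model, the guarantee is multiplicative as well (Appendix B.3).

**Corollary 4.4.** *Consider model (3) with $p>-1$ and $x_1\ne x_n$. These conditions hold in every cancellation instance. Let $\vartheta\in(0,\pi)$ be the angle between $z_1$ and $z_n$, and let $1\le\ell<k$. For each $i$, remove sample $i$, run anchored greedy with budget $k-1$, and add $i$ to the result. The best set $\hat S$ obtained satisfies*
$$A_{-\hat S}\ge\Big(1-\frac{36\kappa^5\tau}{\ell\sin\vartheta}\Big)\mathrm{OPT}.$$

When $\kappa$, $\tau$ and $1/\sin\vartheta$ are bounded, this is a polynomial-time approximation scheme for all $k$. It does not assume cancellation or a correct first choice.

### 4.3 Beyond least squares

Now let $\hat\theta_{-S}$ minimize
$$F_S(\theta)=\frac1n\sum_{i\notin S}L_i(\theta)+\frac\mu2\|\theta\|^2,\qquad\mu>0.$$
Assume that each $L_i$ is convex, that $\|\nabla L_i\|,\|\nabla^2L_i\|\le B$, and that $\nabla^2L_i$ is $B$-Lipschitz. Assume also that $\nabla\phi$ is bounded by 1 and is 1-Lipschitz on the ball $\|\theta\|\le2B/\mu$. Any twice continuously differentiable target satisfies this after rescaling.

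**Theorem 4.5.** *Let $1\le\ell\le k\le\mu n/(2B)$. Using $n^{\ell+O(1)}$ strongly convex minimizations, each with polynomial overhead, one can find a set $\hat S$ of size at most $k$ such that*
$$A_{-\hat S}\ge\mathrm{OPT}-\frac C\ell\Big(\frac kn\Big)^2,$$
*where $C$ depends only on $B$ and $\mu$.*

The proof is in Appendix B.4. The theorem covers regularized logistic regression with covariates of bounded norm. It also covers the target $\|\theta-\hat\theta\|^2$, for which Hu et al. observe that all influence scores vanish.

> **Takeaway:** A few samples approximately describe how a large set moves the fit. Once that movement is guessed, greedy exchanges find a set that is nearly as influential.

## 5 The price of accuracy

Return to least squares. Say that an algorithm has *accuracy* $\eta$ if, on every instance with $\tau\le1/2$, its output satisfies $A_{-\hat S}\ge A_{-T}-\eta E(T)$ for all $|T|\le k$. For $\eta\le1$, Theorem 4.3 with $\ell=\min(k,\lceil288/\eta\rceil)$ achieves accuracy $\eta$ in time $n^{O(1/\eta)}$.

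The next theorem shows that this exponent is optimal. It also shows that the trace in $E(T)$ cannot be replaced by the spectral norm. Gap-ETH is stated in Appendix A.3, and the proof is in Appendix C.

**Theorem 5.1.** *The following hold even when all input entries are rationals with $O(\log n)$ bits.*

*(a) Under Gap-ETH, there are $c,\eta_0>0$ such that, for each fixed $0<\eta<\eta_0$, no algorithm with accuracy $\eta$ runs in time $O(n^{c/\eta})$.*

*(b) There is $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $A_{-\hat S}\ge A_{-T}-c\|H_T\|\|a_T\|\|r_T\|$ for all $|T|\le k$ on instances with $\tau\le1/2$.*

> **Takeaway:** Under Gap-ETH, resolving all but an $\eta$ fraction of the interaction scale takes time $n^{\Theta(1/\eta)}$.

## 6 Discussion

**Certificates.** Let $\|a\|_{(k)}$ be the norm of the $k$ entries of $a$ that are largest in magnitude, and define $\|r\|_{(k)}$ likewise. Given a valid $\kappa$, Theorem 4.3 certifies that
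$$\mathrm{OPT}\le A_{-\hat S}+36\kappa^3\tau\|a\|_{(k)}\|r\|_{(k)}/\ell.$$

**Implementation.** The algorithm uses the $z_i$ only through the inner products $h_{ij}$. Square roots can be rounded to rationals within a factor of 2, with $\|z_i\|$ rounded down and the others up. This changes only the constants, so the algorithm runs in the bit model. If $\kappa$ is unknown, one can try all powers of two, at the cost of a factor 8 in the error. On rational input, polynomially many powers suffice.

**Limitations and future directions.** Our results concern worst-case complexity, and the enumeration is impractical for large $\ell$. For general labels, the guarantee is additive. Its error falls below the spectral bound in (2) only when $\ell$ is large compared with $\operatorname{tr}(H_T)/\|H_T\|$. Theorem 5.1(b) shows that some such restriction is unavoidable. We have not determined the best dependence on $\kappa$, and we prove no matching lower bound for Corollary 4.4 or Theorem 4.5.

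## 7 Related work

**Influential subsets.** Broderick et al. (2020) select samples by first-order influence, whose approximation error is bounded by Giordano et al. (2019). Basu et al. (2020) use a second-order expansion. Huang et al. (2024) catalogue failures of data-dropping approximations. Weiner et al. (2026) give conditions under which a faster screening method returns the adaptive greedy set. Their guarantee is relative to that set, whereas ours is relative to the optimum.

**Provable guarantees.** Konrad and Kuschnig (2026) solve MISS exactly for univariate ratio objectives, which arise when the adjustment for other covariates is held fixed. We refit all coefficients. Moitra and Rohatgi (2023) give algorithms for a fractional stability problem in low dimension, and prove that it is hard in general. Freund and Hopkins (2023) and Rubinstein and Hopkins (2025) compute robustness certificates whose tightness depends on the data. Azar et al. (2025) bound the worst-case effect under random designs.

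**Techniques.** Sparse approximation by sampling is due to Maurey (see Pisier, 1981). Barman (2018) enumerates such approximations to solve bilinear programs. The identity behind Proposition 4.1 is a form of adjoint error correction (Pierce and Giles, 2000). Proposition 4.2 uses a standard exchange argument, related to that of Cevallos et al. (2017). Grouping clauses into blocks is standard in Gap-ETH reductions (Chalermsook et al., 2017).

## 8 Conclusion

The exact guarantee of Hu et al. for adaptive greedy ends at two samples. Anchoring gives an approximate guarantee for every budget and for arbitrary labels. For least squares, its running time has the best possible exponent under Gap-ETH, up to a constant factor.

## A Omitted details from Section 3

### A.1 Preparation work

A *template* is a list of items of three kinds. A *left* or *right* item carries a vector $\xi_i\in\mathbb Q^D$ with $\|\xi_i\|^2\le6$. A *decoy* carries $\xi_i=0$ and a positive integer $\nu_i$. The value of a set is
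$$V(S)=\sum_{i\in S\text{ decoy}}\nu_i+\sum_{i\in S\text{ left}}\ \sum_{j\in S\text{ right}}\xi_i^\top\xi_j .$$
Let $\Gamma_S$ be the Gram matrix of $(\xi_i)_{i\in S}$, and let $Q$ be a common denominator of all coordinates. Let $M$ be an integer upper bound on $k$, $D$, $Q$, all $\nu_i$, and the number of items.

**Lemma A.1.** *In time $\operatorname{poly}(M)$, one can construct an integer $W$ and a cancellation instance with budget $k+1$, dimension $D+3$ and $O(\log n)$-bit entries. Samples $2,\dots,n-1$ are the items together with fillers, which have $\xi_i=0$ and do not contribute to $V$. Sample $n$ has the strictly largest individual effect.*

*Let primes refer to the reduced instance, which has sample $n$ removed and budget $k$. Both instances have $\tau\le1/2$. For $S\subset[n-1]$ with $|S|\le k$, we have $A'_{-S}<0$ if $1\in S$. If $1\notin S$, then*
$$|W^7A'_{-S}-V(S)|\le1/4,\tag{6}$$
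$$\|a'_S\|\|r'_S\|\le2kW^{-6},\qquad W\operatorname{tr}H'_S\le\operatorname{tr}\Gamma_S+1,\qquad W\|H'_S\|\le\|\Gamma_S\|+1.\tag{7}$$

*Proof.* Let $W=C_0QM^3$, where $C_0$ is a sufficiently large even constant. All implied constants below are absolute.

**The design.** For $i<n$, write $x_i=(1,g_i)$ with $g_i\in\mathbb Z^{D+2}$. Set $g_1=(0,W,0)$. For left items, right items and decoys respectively, set
$$g_i=(W,0,W^2\xi_i),\qquad g_i=(0,-W,W^2\xi_i),\qquad g_i=(W,-\nu_i,0).$$
The entries of $\sum g_ig_i^\top$ are now $O(MW^4)$. With $\mathbf e_j$ denoting the unit vectors, add fillers in three rounds.

1. Add copies of $\mathbf e_j\pm\mathbf e_{j'}$ to cancel each off-diagonal entry.
2. Add copies of $\pm\mathbf e_j$ to make $\sum g_i=0$. Each diagonal entry is now $O(M^2W^4)$, hence at most $W^5$. It is even, because an integer and its square have the same parity.
3. Add pairs $\mathbf e_j,-\mathbf e_j$ until each diagonal entry equals $W^5$.

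With $n'=n-1$, we obtain $N'=\operatorname{diag}(n',W^5I)$ and $W^5/2\le n'=O(MW^5)$. Write $\langle x,x'\rangle_*=x^\top N'^{-1}x'$. Take $\theta^*=0$, $\varepsilon=p=1$, and
$$x_{\rm test}=t=(1,W,-\omega,0),\qquad \omega=W^4(1/n'+W^{-6})=O(1/W),\qquad x_n=2t-x_1.$$
Then (3) holds and $\langle t,x_1\rangle_*=-W^{-6}$.

Every sample has $\|x_i\|_*^2=O(1/W)$. Hence $\tau=O(M/W)\le1/2$ in both instances. Moreover, $N_{-S}$ lies between $(1\pm O(M/W))N'$ in the semidefinite order whenever $|S|\le k+1$.

**The cancellation conditions.** The prediction after removing $S$ is
$$\pi(S)=-t^\top N_{-S}^{-1}\sum_{i\in\{1,n\}\setminus S}x_i.$$
In particular, $\pi(\{n\})=W^{-6}>0$. Three kinds of sets do worse.

- If $S$ contains both outliers, then $\pi(S)=0$.
- If $S$ contains neither, then $\pi(S)=-2t^\top N_{-S}^{-1}t<0$.
- If $S$ contains 1 but not $n$, then $\pi(S)<0$. Indeed, $\langle t,x_n\rangle_*\ge2W^{-3}$, while $\|t\|_*\|x_n\|_*=O(W^{-3})$ and $N_{-S}$ is close to $N'$.

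So $n$ has the strictly largest individual effect, this effect is positive, $A_{-\{1,n\}}<A_{-\{n\}}$, and every optimal set contains $n$.

It remains to check that $A_{-\{1\}}=a_1r_1/(1-h_{11})$ is positive. We have $r_1=1-h_{11}-h_{1n}>0$. Since $-\langle x_n,x_1\rangle_*\ge W^{-3}$, the Sherman–Morrison formula gives
$$a_1=\langle t,x_1\rangle_*-\frac{\langle t,x_n\rangle_*\langle x_n,x_1\rangle_*}{1+\|x_n\|_*^2}\ge-W^{-6}+\frac{2W^{-6}}{1+\|x_n\|_*^2}>0.$$

**The reduced instance.** If $1\in S$, then $A'_{-S}=-W^{-6}$. For $1<i<n$, we have $a_i'=\langle x_i,t\rangle_*$ and $r_i'=-\langle x_i,x_1\rangle_*$.

Up to $O(W^{-2})$ in each entry, the pair $W^3(a_i',r_i')$ is therefore $(1,0)$ for a left item, $(0,1)$ for a right item, and $(1,\nu_i/W)$ for a decoy. For a filler, both entries are $O(1/W)$. Also,
$$h'_{ij}=\xi_i^\top\xi_j/W+O(W^{-3})\qquad(1<i,j<n).$$
These estimates give (7) and $\|H'_S\|=O(k/W)$.

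Substitute $(I-H'_S)^{-1}=I+H'_S+(H_S')^2(I-H'_S)^{-1}$ into (1) and multiply by $W^7$. The first term gives the decoy sum, up to $O(k/W)$. The second gives the left–right sum, up to $O(k^2/W^2)$. The third is $O(k^3/W)$. This proves (6). $\square$

### A.2 Proof of Theorem 3.1

For (b), take $D=1$. Use $\lceil k/2\rceil$ left items and $\lfloor k/2\rfloor$ right items, all with $\xi_i=2$, and let $T$ be the set of these items. Add $k$ decoys with $\nu_i=4\ell+1$, and consider the reduced instance.

We have $V(T)\ge k^2-1$. By (6) and (7),
$$W^7A'_{-T}\ge\tfrac{11}{16}k^2,\qquad W^7E'(T)\le2k(4k+1)\le9k^2.$$
Thus $A'_{-T}\ge E'(T)/14$, and $E'(T)>0$ because $A'_{-T}\neq0$.

A starting set that contains sample 1 yields a negative effect. From any other starting set of size at most $\ell$, the algorithm adds only decoys. To see this, suppose that it has done so up to the current step. An unused decoy raises $V$ by $4\ell+1$, a left or right item raises it by at most $4\ell$, and a filler leaves it unchanged. Sample 1 makes the effect negative. By (6), the next choice is again a decoy.

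Each member of the starting set also adds at most $4\ell+1$ to $V$. The final effect is therefore at most $((4\ell+1)k+1/4)W^{-7}\le\frac{8\ell+2}kA'_{-T}$.

For (a), take $\ell=0$ and use the full instance, whose budget is $k+1\ge3$. The algorithm selects $n$ and then $k$ decoys, of total value $k$. Since $V(T)\ge k+1$, the set $T\cup\{n\}$ is strictly better by (6). $\square$

### A.3 Proof of Theorem 3.2

In *Gap-3SAT*, the input is a 3-CNF formula with $m$ clauses, in which each variable occurs in at most $\Delta$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma m$ clauses.

For suitable constants $\gamma\in(0,1)$ and $\Delta$, this problem is NP-hard (Arora et al., 1998; Papadimitriou and Yannakakis, 1991). Gap-ETH, in its standard bounded-occurrence form, asserts that for some such constants and some $c_0>0$ it has no $O(2^{c_0m})$-time algorithm (Dinur, 2016; Manurangsi and Raghavendra, 2017). Put $\gamma'=\gamma/(12\Delta)$.

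**Lemma A.2.** *Given a formula and $1\le K\le m$, one can build in time $\operatorname{poly}(M)$ a template with $k=2K$ and $M=O(m\,8^{m/K})$ such that:*

- *If the formula is satisfiable, some $k$-set $T$ has $V(T)=K$. When $K=m$, this set also has $\|\Gamma_T\|\le36\Delta$.*
- *If every assignment falsifies at least $\gamma m$ clauses, then $V(S)\le(1-\gamma')K$ for all $S$.*

*Proof.* Split the clauses into $K$ nonempty blocks of at most $q=\lceil m/K\rceil$ clauses each. A *state* $f$ consists of a block $B_f$ and an assignment to its variables that satisfies all its clauses. Let $Q=\lceil\sqrt{3q}\rceil$, so that $3q\le Q^2\le12q$. Each state gives a left item and a right item:
$$\xi_f^{\rm L}=\Big(2\mathbf e_f,\ \mathbf e_{B_f},\ \frac1Q\sum_v\mathbf e_{(v,f(v))}\Big),\qquad
\xi_f^{\rm R}=\Big(\mathbf e_f,\ -\mathbf e_{B_f},\ -\frac1Q\sum_v\mathbf e_{(v,1-f(v))}\Big).$$
The sums range over the variables of $B_f$. All squared norms are at most 6, and
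$$(\xi_f^{\rm L})^\top\xi_g^{\rm R}=2\cdot\mathbf 1[f=g]-\mathbf 1[B_f=B_g]-\operatorname{dis}(f,g)/Q^2,$$
where $\operatorname{dis}(f,g)$ counts the variables to which $f$ and $g$ give opposite values.

Given a satisfying assignment, let $T$ contain both items of its restriction to each block. Then $V(T)=K$. When $K=m$, each row of $\Gamma_T$ has at most $6\Delta$ nonzero entries, each of magnitude at most 6. This gives the norm bound.

For the second claim, take any $S$. The products with $f\ne g$ are nonpositive, so discarding an item whose partner is absent does not decrease $V$. If two remaining states share a block, discarding both items of one state increases $V$ by at least $2-1$.

We may thus assume that $S$ consists of both items of $j$ states from distinct blocks. If these states conflict on $b$ variables, then
$$V(S)\le j-2b/Q^2\le j-b/(6q).$$
An assignment that follows the states on all unconflicted variables falsifies at most $q(K-j)+\Delta b$ clauses. Hence $\gamma m\le6\Delta q\,(K-V(S))$. The claim follows from $q\le2m/K$. $\square$

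Combine the two lemmas, with $K\ge2/\gamma'$. In the satisfiable case, $W^7A'_{-T}\ge K-1/4$. In the other case, $W^7A'_{-S}\le(1-\gamma')K+1/4$ for every feasible $S$. Therefore:

> $(\star)$ Any algorithm for the reduced instance that guarantees $A'_{-\hat S}\ge A'_{-T}-\gamma'K/(2W^7)$ in the satisfiable case decides Gap-3SAT, by evaluation of $A'_{-\hat S}$.

For $K=m$, the construction takes polynomial time. An optimal set for the cancellation instance consists of $n$ and an optimal set for the reduced instance. Theorem 3.2 now follows from $(\star)$. $\square$

## B Omitted details from Section 4

### B.1 Proof of Proposition 4.1

The two vectors in $R(S)$ are $f=P_Su-Z_S^\top\bar a_S$ and $g=P_Sw-Z_S^\top\bar r_S$. Expanding gives
$$\hat a_S^\top\hat r_S-u^\top w=\bar a_S^\top\bar r_S+u^\top Z_S^\top\bar r_S+w^\top Z_S^\top\bar a_S-u^\top P_Sw,$$
$$f^\top P_S^{-1}g=\bar a_S^\top Z_SP_S^{-1}Z_S^\top\bar r_S-u^\top Z_S^\top\bar r_S-w^\top Z_S^\top\bar a_S+u^\top P_Sw.$$
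Since $I+Z_SP_S^{-1}Z_S^\top=(I-H_S)^{-1}$, these two expressions add up to $\bar A_{-S}$. Finally, $|f^\top P_S^{-1}g|\le\kappa\|f\|\|g\|\le\kappa R(S)/2$. $\square$

### B.2 Proof of Proposition 4.2

Write $\Pi(S)=2\sum_{i\in S\setminus J}\|\psi_i\|^2$, so that $\Phi=\Psi-\Pi$. At the current set $S$, define the scores
$$c_i=\sigma_i-2\|\psi_i\|^2+2\psi_i^\top\Big(\psi_0-\sum_{j\in S}\psi_j\Big).$$
For every $S'\supseteq J$, expanding (5) gives
$$\Phi(S')-\Phi(S)=\sum_{S'\setminus S}c_i-\sum_{S\setminus S'}c_i-\Big\|\sum_{S'\setminus S}\psi_i-\sum_{S\setminus S'}\psi_i\Big\|^2.\tag{8}$$

Pair the elements of $T\setminus S$ with those of $S\setminus T$ as far as possible. Treat the leftover elements as single additions or drops. This gives at most $k$ moves, each feasible from $S$, because single additions occur only if $|S|<|T|$.

For each move, the squared norm in (8) is at most twice the sum of $\|\psi_i\|^2$ over the samples involved. The gains of these moves therefore sum to at least
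$$\sum_{T\setminus S}c_i-\sum_{S\setminus T}c_i-\Pi(S)-\Pi(T)\ \ge\ \Phi(T)-\Phi(S)-\Pi(S)-\Pi(T)\ =\ \Psi(T)-\Psi(S)-2\Pi(T).$$
The inequality is (8) with $S'=T$.

Let $D=\Psi(T)-\Psi(J)$. If $D\le0$, the set $J$ satisfies the claim. Otherwise, suppose that no visited set does. Then the last display always exceeds $kD/s$, so each step increases $\Phi$ by more than $D/s$. The final set has $\Psi\ge\Phi>\Psi(J)+D=\Psi(T)$, a contradiction. $\square$

### B.3 Proof of Corollary 4.4

Write $t=x_{\rm test}$ and $h_t=t^\top N^{-1}t>0$. In model (3),
$$\hat\theta_{-S}=\theta^*-N_{-S}^{-1}\sum_{i\notin S}e_ix_i,\qquad X^\top e=\varepsilon(p+1)t.$$

We first check the conditions for cancellation instances. For $1<i<n$, we have $r_i=-\varepsilon(p+1)a_i$. Since $a^\top r=0$,
$$a_1r_1+a_nr_n=\varepsilon(p+1)\sum_{1<i<n}a_i^2.$$
So positive individual effects of both outliers force $p>-1$. If $x_1=x_n$, then $A_{-\{1,n\}}-A_{-\{n\}}=\varepsilon x_1^\top N_{-\{n\}}^{-1}x_1>0$, which excludes cancellation. Distinct vectors with first coordinate 1 are not parallel, so $\sin\vartheta>0$.

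Now assume $p>-1$ and $x_1\ne x_n$. A set containing neither outlier has effect $\varepsilon(p+1)(h_t-t^\top N_{-S}^{-1}t)\le0$. A set containing both has effect $\varepsilon(p+1)h_t>0$. The run that removes $n$ attains at least this value, through the seed $\{1\}$. It remains to consider an optimal set $T$ that contains exactly one outlier.

Suppose that $n\in T$, and put $T'=T\setminus\{n\}$. The number $\kappa$ remains valid for the data without $n$ and budget $k-1$, and $N'\succeq N/\kappa$. Since $r_i'=-\varepsilon x_i^\top N'^{-1}x_1$ on $T'$, we get
$$\operatorname{tr}H'_{T'}\le\kappa\tau,\qquad\|a'_{T'}\|^2\le\kappa h_t,\qquad\|r'_{T'}\|^2\le\kappa\varepsilon^2\|z_1\|^2.$$
Also, $\|z_1\|\sin\vartheta\le\|z_1+pz_n\|=(p+1)\sqrt{h_t}$. Hence
$$E'(T')\le\frac{\kappa^2\tau\,\varepsilon(p+1)h_t}{\sin\vartheta}\le\frac{\kappa^2\tau\,\mathrm{OPT}}{\sin\vartheta},$$
and Theorem 4.3 gives the claim. The case $1\in T$ is the same, with $pz_n$ in place of $z_1$. $\square$

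### B.4 Proof of Theorem 4.5

Implied constants depend only on $B$ and $\mu$.

**The anchors.** For each $m\in[k]$ and each $(i_1,\dots,i_\ell)\in[n]^\ell$, define
$$G=F_\varnothing-\frac m{n\ell}\sum_{j=1}^\ell L_{i_j},\qquad w=\arg\min G,\qquad u=\nabla^2G(w)^{-1}\nabla\phi(w).$$
The bound on $k$ makes $G$ strongly convex with parameter $\mu/2$. The first-order conditions place $w$ and all $\hat\theta_{-S}$ in the ball of radius $2B/\mu$. In particular, $\|u\|\le2/\mu$.

**The lower bound.** Put
$$f_S=\nabla F_S(w),\qquad g_S=\nabla^2F_S(w)u-\nabla\phi(w),\qquad R(S)=\|f_S\|^2+\|g_S\|^2=O(1).$$
Let $v=\hat\theta_{-S}-w$. Strong convexity gives $\|v\|\le\|f_S\|/\mu$, and Taylor's theorem gives
$$\|f_S+\nabla^2F_S(w)v\|\le\tfrac B2\|v\|^2,\qquad|\phi(\hat\theta_{-S})-\phi(w)-\nabla\phi(w)^\top v|\le\tfrac12\|v\|^2 .$$
Substituting $\nabla\phi(w)=\nabla^2F_S(w)u-g_S$, we obtain
$$|\phi(\hat\theta_{-S})-\phi(w)+u^\top f_S|\le C_1R(S),\qquad C_1=\mu^{-1}+\mu^{-2}+B\mu^{-3}.$$
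Thus $\Psi(S)=\phi(w)-u^\top f_S-C_1R(S)$ satisfies
$$\phi(\hat\theta_{-S})-2C_1R(S)\le\Psi(S)\le\phi(\hat\theta_{-S}).\tag{9}$$
It has the form (5), with $\psi_i=\frac{\sqrt{C_1}}n(\nabla L_i(w),\nabla^2L_i(w)u)$ of norm $O(1/n)$.

The algorithm runs $\mathrm{Exchange}(\Psi,\varnothing,n^2)$ for each $G$. It refits the model for every visited set and returns the best one.

**The analysis.** Let $T$ be optimal. We may assume that $T\ne\varnothing$. Put
$$\theta_T=\hat\theta_{-T},\qquad u_T=\nabla^2F_T(\theta_T)^{-1}\nabla\phi(\theta_T),\qquad\delta=\frac{k^2}{n^2\ell}.$$
Take $m=|T|$, and draw the $i_j$ independently and uniformly from $T$. Then $\mathbb EG=F_T$. The vectors
$$\nabla G(\theta_T)\quad\text{and}\quad\nabla^2G(\theta_T)u_T-\nabla\phi(\theta_T)$$
are therefore averages of $\ell$ independent centered vectors of norm $O(k/n)$. For some tuple, both have norm $O(\sqrt\delta)$.

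For that tuple, strong convexity gives $\|w-\theta_T\|=O(\sqrt\delta)$. By the Lipschitz assumptions,
$$\nabla^2G(w)(u_T-u)=\nabla^2G(w)u_T-\nabla\phi(w)$$
has norm $O(\sqrt\delta)$, so $\|u-u_T\|=O(\sqrt\delta)$. Both $f_T$ and $g_T$ would vanish at $(w,u)=(\theta_T,u_T)$. The same assumptions therefore give $R(T)=O(\delta)$.

Finally, $\Psi(T)-\Psi(\varnothing)=O(1)$. By Proposition 4.2 and (9), some visited set has effect at least $\mathrm{OPT}-O(\delta+k/n^2)$. Since $\ell\le k$, we have $k/n^2\le\delta$. $\square$

## C Omitted details from Section 5

*Proof of Theorem 5.1.* We use the reduced instances and the set $T$ from Appendix A.3.

(a) Let $K=\lfloor\gamma'/(104\eta)\rfloor$. For small $\eta$, we have $K\ge2/\gamma'$ and $1/(\eta K)\le208/\gamma'$. Formulas with $m<K$ have constant size, so assume $m\ge K$. By (7),
$$W^7E'(T)\le4K(12K+1)\le52K^2.$$
Hence $\eta E'(T)\le\gamma'K/(2W^7)$. By $(\star)$, an algorithm with accuracy $\eta$ decides Gap-3SAT.

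The number of samples, the construction time and the time to evaluate the output are all at most $\operatorname{poly}(m)\,2^{C_2m/K}$, for an absolute constant $C_2$. An $O(n^{c/\eta})$-time algorithm would therefore decide Gap-3SAT in time
$$\operatorname{poly}(m)\big(2^{C_2m/K}+2^{208C_2cm/\gamma'}\big),$$
where the polynomial may depend on the fixed $\eta$. For small enough $c$ and $\eta_0$, both exponents are below $c_0m/2$. This contradicts Gap-ETH.

(b) Let $K=m$, so that the construction takes polynomial time. By (7) and Lemma A.2,
$$W^7\|H'_T\|\|a'_T\|\|r'_T\|\le4K(36\Delta+1)\le148\Delta K.$$
With $c=\gamma'/(296\Delta)$, the stated guarantee decides Gap-3SAT by $(\star)$. $\square$
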